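\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{A Randomized Polynomial-Time Algorithm for Learning\\ Combinations of Infinitely Many Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple kernel learning over the continuum of Gaussian kernels on $\R^r$, indexed by a full positive semidefinite metric, with a group $p$-norm penalty taken with respect to a prior on metrics. For every fixed rational $p\in(1,2)$ and every rotation-invariant log-concave prior, we reduce the problem to ordinary kernel learning with finitely many kernels, at relative error $\eps$. The reduction takes time polynomial in $r$, $1/\eps$ and the sample size $n$. Its cost does not depend on the loss, the regularization parameter or the position of the data. Wishart, diagonal and low-rank-plus-diagonal priors are also covered. The main tool is a dimension-free inequality: an exponential sum with $n$ terms has the same Gaussian $L_q$ norm for every fixed rational $q\ge2$, up to a factor polynomial in $n$, once the covariance is divided by $q$. Its proof gives a sampler in which averaging independent draws raises a density to a power, and adding noise takes a root. We also show that one explicit radial kernel is within a polynomial factor of the best learnt combination, and that for $p=1$ no constant factor is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.
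\end{abstract}

\section{Introduction}

We are concerned with multiple kernel learning (MKL) when the kernels form a high-dimensional continuum. \citet{afk} handled exponentially many polynomial kernels by importance sampling, and posed as future work the extension to infinitely many kernels, in particular to Gaussian ones. A Gaussian kernel on $\R^r$ has $r(r+1)/2$ parameters, so a grid has size exponential in $r^2$. The counterpart of a cost polylogarithmic in the number of kernels is a cost polynomial in $r$. \emph{We obtain such a cost, with relative error, for arbitrary data and arbitrary nonnegative convex losses.} The bound of \citet{afk} grows with the $1$-norm of the gradient, which depends on the data and on the amount of regularization. No such quantity appears in ours.

The difficulty is cancellation. Gaussian kernel matrices can have arbitrarily small eigenvalues, and when the regularization is weak the corresponding directions matter. In these directions the useful kernels can be exponentially rare under the prior. For example, place $n$ points on the first axis with spacing $h$, and let $\alpha$ be the finite difference of order $n-1$. As $h\to0$, the quadratic form of $\alpha$ in the kernel with metric $M$ becomes proportional to $M_{11}^{n-1}$. Under a fixed Wishart prior, the moments of this quantity come from a set of probability $e^{-\Omega(n)}$. For general data we do not know in advance where the rare set is.

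Earlier algorithms for continuously parameterized kernels \citep{arg05,arg06,geh} use $p=1$ and solve a nonconvex problem in each iteration. Section~\ref{sec:sparse} shows that this case is intractable. For $p>1$ the closest results are the following.
\begin{itemize}
\item The tensor kernels of \citet{sal} give an exact finite dual problem when $p/(p-1)$ is an even integer and the tensor kernel can be evaluated.
\item \citet{cel} allow all $p>1$ and sample scalar features from the prior. They require the whitened features to be sub-Gaussian and to satisfy a small-ball condition, which rules out the behavior in the example above. They also prove a hardness result for $p=1$.
\item Leverage score sampling of frequencies \citep{bach,avr} treats a single kernel, and \citet{erd} give data-independent bounds for it in one dimension.
\item \citet{bha} obtain relative error under cancellation on discrete product spaces, by repeated sparsification. A general rotation-invariant prior has no such product structure. We use their idea only in Section~\ref{sec:structured}.
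\end{itemize}
To our knowledge, no polynomial-time guarantee for worst-case data was available for this problem outside the exponents covered by tensor kernels.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:new} presents the inequality and the sampler built on it, and Section~\ref{sec:gauss} derives the main theorem from them. Section~\ref{sec:sparse} treats $p=1$. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

For an $r\times r$ matrix $M\succeq0$ let $\kappa_M(x,x')=\exp(-\frac12(x-x')^\top M(x-x'))$. Fix distinct inputs $x_1,\dots,x_n\in\R^r$, $n\ge2$, and let $K_M$ be the kernel matrix of $\kappa_M$. The loss is a convex function $L:\R^n\to[0,\infty)$ of the vector of predictions. It absorbs the regularization parameter. Repeated inputs are handled by adding their losses, and test inputs can be included with zero loss. The penalized risk attainable with a kernel matrix $K$ is
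\[
J(K)=\min_{\alpha\in\R^n}\Big\{L(K\alpha)+\tfrac12\alpha^\top K\alpha\Big\}
=\max_{\alpha\in\R^n}\Big\{-L^*(-\alpha)-\tfrac12\alpha^\top K\alpha\Big\},
\]
where $L^*$ is the convex conjugate of $L$.

Let $\mu$ be a probability measure on metrics, the \emph{prior}, and let $\nu=p/(2-p)$. The group $p$-norm MKL problem, in its usual variational form \citep{klo,afk}, is
\begin{equation}\label{eq:primal}
J^*=\inf_{\theta\in\Delta_\nu}J(K_\theta),\qquad K_\theta=\int\theta(M)K_M\,d\mu(M),\qquad
\Delta_\nu=\{\theta\ge0:\|\theta\|_{L_\nu(\mu)}\le1\}.
\end{equation}
Except in Section~\ref{sec:sparse}, $p\in(1,2)$ is a fixed rational number. We write the exponent conjugate to $\nu$ as
\[
s=\frac{p}{2(p-1)}=\frac ab>1\quad\text{with positive integers }a,b,\qquad\text{and set}\quad C=n^{2a+1}.
\]
Implicit constants and the degrees of polynomials may depend on $p$.

For an $n\times n$ matrix $Z\succeq0$ let $\ip{Z,K}=\tr(ZK)$ and
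\[
N(Z)=\Big(\int\ip{Z,K_M}^s\,d\mu(M)\Big)^{1/s}.
\]
Since $\Delta_\nu$ is weakly compact, the minimax theorem and H\"older's inequality give
\begin{equation}\label{eq:dual}
J^*=\max_\alpha\Big\{-L^*(-\alpha)-\tfrac12N(\alpha\alpha^\top)\Big\}.
\end{equation}
If $P,P'$ are homogeneous of degree two and $P\le cP'$ with $c\ge1$, then
\begin{equation}\label{eq:scale}
\max_\alpha\{-L^*(-\alpha)-P'(\alpha)\}\le c\,\max_\alpha\{-L^*(-\alpha)-P(\alpha)\}.
\end{equation}
To see this, substitute $\alpha/c$ on the right and use the convexity of $L^*$ together with $L^*(0)\le0$. In particular, $K'\preceq cK$ implies $J(K)\le cJ(K')$.

For a measure $\tilde\mu=\sum_{k=1}^mc_k\delta_{M_k}$ with $c_k\ge0$, define $\tilde N$ and $\tilde J^*$ in the same way. Then $\tilde J^*$ is the value of an ordinary MKL problem with $m$ kernels. We call $\tilde\mu$ an \emph{$\eps$-sparsifier} of $\mu$ if
\[
|\tilde N(Z)^s-N(Z)^s|\le\eps N(Z)^s\qquad\text{for all }Z\succeq0.
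\]
By \eqref{eq:dual} and \eqref{eq:scale}, a sparsifier satisfies $(1-\eps)\tilde J^*\le J^*\le(1+\eps)\tilde J^*$ for all losses at once.

Running time counts operations on real numbers: arithmetic, elementary functions, and draws of uniform and Gaussian variables. Matrix inverses and square roots have cubic cost.

\section{The new approach}\label{sec:new}

Let $\phi(\omega)=(e^{\ii\omega^\top x_t})_{t\le n}$. For a Hermitian matrix $Z\succeq0$, the function
\begin{equation}\label{eq:ell}
\ell(\omega)=\phi(\omega)^*Z\phi(\omega)\ge0
\end{equation}
has mean $\ip{Z,K_M}$ when $\omega\sim\cN(0,M)$. Thus $N(Z)^s$ is an average over $M$ of a \emph{power} of an average over $\omega$. If the power could be moved inside, the two averages would merge into a single average over frequencies. Jensen's inequality does this with a loss that can be exponential in $n$. We show that the loss is only polynomial if the covariance is shrunk at the same time.

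\subsection{A sampler for powers of exponential sums}

Fix $\ell$ as in \eqref{eq:ell}. For real $u\ge1$ define
\[
H_u(M)=\big(\E_{\omega\sim\cN(0,M/u)}\,\ell(\omega)^u\big)^{1/u},\qquad\text{so that}\quad H_1(M)=\ip{Z,K_M}.
\]

\begin{theorem}\label{thm:compare}
For every $M\succeq0$, real $u\ge1$ and integer $j\ge1$,
\[
n^{-2j}H_u(M)\le H_{ju}(M)\le nH_u(M).
\]
Consequently,
\begin{equation}\label{eq:compare}
C^{-1}H_1(M)\le H_s(M)\le CH_1(M).
\end{equation}
\end{theorem}

The constants depend neither on $r$ nor on the inputs. The upper bound on $H_{ju}$ resembles the hypercontractive inequality of \citet{jan} for holomorphic functions. The lower bound reverses it, which is possible because the number of frequencies is limited.

The proof can be turned into a sampler for the measure $\ell^s\,d\cN(0,M/s)$, shown in Algorithm~\ref{alg:power}. We can sample exactly for the exponent $1$. Averaging $a$ such samples takes the exponent from $1$ to $a$, and adding noise takes it from $a$ to $a/b$. To state the importance weight, write $\ell(\omega)=\sum_eZ_e\exp(\ii\omega^\top d_e)$, where $e=(t,t')$ and $d_e=x_{t'}-x_t$. With the abbreviation $d=d_{e_1}+\dots+d_{e_a}$, let
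\begin{equation}\label{eq:R}
R(\omega)=\frac1{H_1(M)^a}\sum_{e_1,\dots,e_a}\Big(\prod_{i=1}^aZ_{e_i}\Big)
\exp\Big(\frac{\ii\,\omega^\top d}{b}-\frac12\sum_{i=1}^ad_{e_i}^\top Md_{e_i}+\frac{d^\top Md}{2ab}\Big).
\end{equation}

\begin{algorithm}[h]
\caption{Power sampling.}\label{alg:power}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z\succ0$, $M\succeq0$, accuracy $\eta\in(0,1)$.
\STATE Draw $\omega_1,\dots,\omega_a$ independently, with density $\ell/H_1(M)$ relative to $\cN(0,M)$.\label{step:exact}
\STATE Draw $\zeta\sim\cN(0,\frac{b-1}aM)$ and set $\omega=\frac1a\sum_i\omega_i+\zeta$.
\STATE Set $Y=\ell(\omega)^s/R(\omega)$. If $Y>\eta^{-b}(CH_1(M))^s$, set $Y=0$.
\STATE \textbf{return} $(\omega,Y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:power}
Algorithm~\ref{alg:power} can be run in expected time polynomial in $n$ and $r$. For every measurable $g:\R^r\to[0,1]$ its output satisfies
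\[
0\le\int\ell^sg\,d\cN(0,M/s)-\E[Yg(\omega)]\le\eta\,(CH_1(M))^s.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Application to multiple kernel learning}

\paragraph{Comparing bandwidths.}
We need two facts about the dependence of $K_M$ on $M$. They are also proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:band}
(i) If $M\preceq M'$, then $K_M\preceq nK_{M'}$. \ (ii) If $c\ge1$, then $K_{cM}\preceq e^{3n}c^{n^2}K_M$.
\end{lemma}

\paragraph{From a sparsifier to kernel weights.}
A sparsifier gives more than the optimal value. It also gives a feasible, nearly optimal weight function for the infinite problem, in closed form.

\begin{proposition}\label{prop:weights}
Suppose that $\bar K\succ0$ and $\Gamma\ge1$ satisfy
\begin{equation}\label{eq:round}
\Gamma^{-1}\ip{Z,\bar K}\le N(Z)\le\Gamma\ip{Z,\bar K}\qquad\text{for all }Z\succeq0.
\end{equation}
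Let $0<\eps\le\frac12$ and $\sigma=\eps/(n\Gamma)$. Let $\tilde\mu$ be an $\eps_0$-sparsifier with $\eps_0=\frac\eps2(\frac{\sigma}{3\Gamma})^s$, and let $\tilde\alpha$ solve \eqref{eq:dual} for $\tilde\mu$. If $\tilde\alpha=0$, then every $\theta\in\Delta_\nu$ is optimal. Otherwise the function
\[
\theta(M)=\Big(\frac{\ip{W,K_M}}{1+3\eps}\Big)^{s-1},\qquad\text{where}\quad
W=\frac{\tilde\alpha\tilde\alpha^\top}{\tilde N(\tilde\alpha\tilde\alpha^\top)}+\sigma\bar K^{-1},
\]
belongs to $\Delta_\nu$ and satisfies $J(K_\theta)\le(1+3\eps)^{s+1}J^*$.
\end{proposition}

The calculation is in Appendix~\ref{app:weights}.

\section{Learning Gaussian kernels with a full metric}\label{sec:gauss}

Assume that $M\ne0$ almost surely, and that $\mu$ is \emph{rotation-invariant}: $OMO^\top$ has law $\mu$ for every orthogonal $O$. Let $t(\cdot)$ be the quantile function of $M_{11}$, and put $t_j=t(1-2^{-j})$. Note that $t_1>0$. We assume that for some $B\ge1$,
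\begin{equation}\label{eq:tail}
t_j\le Bj\,t_1\qquad\text{for all }j\ge1.
\end{equation}
If $M_{11}$ has a log-concave law, then its survival function is log-concave, so $\Pr(M_{11}>jt_1)\le2^{-j}$ and we may take $B=1$. This covers all log-concave priors, such as the uniform prior on the positive part of any Schatten ball, and all Wishart priors with at least two degrees of freedom. For a prior with bounded support we may take $B=\sup_jt_j/t_1$.

The algorithm accesses the prior in two ways. It evaluates $t(\cdot)$, and it draws $M$ given the value of $M_{11}$. Each access counts as one operation, and neither involves the data. For a Wishart matrix $M=XX^\top$, the first is a $\chi^2$ quantile and the second amounts to rescaling the first row of $X$.

\begin{theorem}\label{thm:main}
Let $\mu$ be as above and $\eps,\delta\in(0,1)$. With suitable $\eta$ and $m$, Algorithm~\ref{alg:main} runs in expected time polynomial in $n$, $r$, $1/\eps$, $\log(1/\delta)$ and $\log B$, and returns an $\eps$-sparsifier with probability at least $1-\delta$. The matrix $\bar K$ that it computes satisfies \eqref{eq:round} with $\Gamma$ polynomial in $n$ and $\log(B/\eps)$.
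\end{theorem}

Proposition~\ref{prop:weights} and \eqref{eq:scale} now give the following.

\begin{corollary}\label{cor:main}
With probability at least $1-\delta$, a weight function $\theta\in\Delta_\nu$ with $J(K_\theta)\le(1+\eps)J^*$ is obtained in expected polynomial time, plus the solution of one convex MKL problem with polynomially many kernels. Moreover, $\Gamma^{-1}J^*\le J(\bar K)\le\Gamma J^*$ for all data and all losses.
\end{corollary}

Here $\bar K$ is the matrix of the radial kernel $\sum_{j\le D}2^{-j/s}\kappa_{t_jI}$, where $D$ is the least positive integer with
\begin{equation}\label{eq:D}
\sum_{j>D}2^{-(j-1)/s}e^{3n}(Bj)^{n^2}\le\eta.
\end{equation}
This kernel depends on the data only through $n$, and $D=O(n^2\log(nB)+\log(1/\eta))$.

The algorithm draws a frequency first, and then a metric from the posterior given that frequency. The frequency is what steers it toward the rare metrics that matter.

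\begin{algorithm}[h]
\caption{Gaussian kernel sampling.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1,\dots,x_n$, accuracy $\eta$, number of samples $m$.
\STATE $\bar K\leftarrow\sum_{j=1}^D2^{-j/s}K_{t_jI}$.
\FOR{$k=1$ to $m$}
\STATE Draw $j$ uniformly from $\{1,\dots,D\}$ and $U$ uniformly from $(1-2^{1-j},1-2^{-j}]$. Set $T=t(U)$.
\STATE Obtain $(\omega,Y)$ from Algorithm~\ref{alg:power} with input $(\bar K^{-1},TI,\eta)$. Set $V_k=D2^{-j}Y$.
\STATE Draw $M^0$ from $\mu$ given $M^0_{11}=T$. Draw $O$ uniformly among the orthogonal matrices that map the direction of $(M^0)^{1/2}e_1$ to that of $\omega$. Set $M_k=OM^0O^\top$.\label{step:post}
\STATE Let $\hat h_k$ be the mean of $Y$ over $m$ fresh runs of Algorithm~\ref{alg:power} with input $(\bar K^{-1},M_k,\eta)$.
\ENDFOR
\STATE \textbf{return} $\tilde\mu=\sum_k\frac{V_k}{m\hat h_k}\delta_{M_k}$, or failure if some $\hat h_k=0$.
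\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the sampling procedure}

We prove Theorem~\ref{thm:main} in four steps.

\paragraph{A coupling.}
Let $M^0\sim\mu$, let $O$ be a uniform orthogonal matrix, and let $\chi$ be the length of a standard Gaussian vector in $\R^r$, all independent. Put
\[
T=M^0_{11},\qquad M=OM^0O^\top,\qquad \xi=\chi Oe_1,\qquad
\omega=s^{-1/2}M^{1/2}\xi=s^{-1/2}\chi\,O(M^0)^{1/2}e_1.
\]
Given $(O,\chi)$, the matrix $M$ has law $\mu$. So $M$ is independent of the standard Gaussian vector $\xi$, and $\omega\sim\cN(0,M/s)$ given $M$.

Given $M^0$, the vector $\omega$ has a uniform direction and the independent length $\chi\sqrt{T/s}$, so $\omega\sim\cN(0,TI/s)$. This law depends on $M^0$ only through $T$. Hence step~\ref{step:post} samples from the conditional law of $M$ given $(T,\omega)$.

We write $\E_0$ for expectation under this joint law, with $T=t(U)$ and $U$ uniform on $(0,1)$. Computing $\E_0\,\ell(\omega)^s$ in the two ways gives, for every $\ell$ of the form \eqref{eq:ell},
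\begin{equation}\label{eq:radial}
\E_0\,H_s(M)^s=\E_0\,H_s(TI)^s.
\end{equation}

\paragraph{The radial kernel.}
By \eqref{eq:radial} and two applications of \eqref{eq:compare}, $N(Z)$ is within a factor $C^2$ of
\[
N_0(Z)=\big(\E_0\ip{Z,K_{TI}}^s\big)^{1/s}.
\]
Call the event $U\in(1-2^{1-j},1-2^{-j}]$ stratum $j$. It has probability $2^{-j}$, and on it $T\le t_j$. By Lemma~\ref{lem:band}(ii), \eqref{eq:tail} and \eqref{eq:D},
\begin{equation}\label{eq:rest}
\sum_{j>D}2^{-j/s}K_{t_jI}\preceq\eta\,2^{-1/s}K_{t_1I}\preceq\eta\bar K.
\end{equation}
Lemma~\ref{lem:band}(i) therefore gives
\[
N_0(Z)\le n\sum_{j\ge1}2^{-j/s}\ip{Z,K_{t_jI}}\le2n\ip{Z,\bar K}.
\]
Since $\Pr(T\ge t_j)\ge2^{-j}$, it also gives
\[
N_0(Z)\ge\frac1n\max_j2^{-j/s}\ip{Z,K_{t_jI}}\ge\frac{\ip{Z,\bar K}}{nD}.
\]
So \eqref{eq:round} holds with $\Gamma=2C^2nD$. We have $\bar K\succ0$ because the inputs are distinct and $t_1>0$.

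\paragraph{The bias.}
From now on $\ell=\phi^*\bar K^{-1}\phi$, and $H_u$ refers to this function. Put $h(M)=H_s(M)^s=\E_0[\ell(\omega)^s\mid M]$.

By homogeneity it suffices to consider $Z\succeq0$ with $\ip{Z,\bar K}=1$. Such a $Z$ satisfies $Z\preceq\bar K^{-1}$, so $\ip{Z,K_M}\le H_1(M)$. By \eqref{eq:compare} and \eqref{eq:round},
\[
g_Z(M):=\frac{\ip{Z,K_M}^s}{h(M)}\in[0,C^s],\qquad
\E_0[\ell(\omega)^sg_Z(M)]=N(Z)^s\ge\Gamma^{-s}.
\]
Let $G=D(Cn)^{2s}$. By \eqref{eq:compare}, Lemma~\ref{lem:band}(i) and \eqref{eq:rest}, the strata $j>D$ contribute to this expectation at most
\[
C^s\sum_{j>D}2^{-j}\big(CnH_1(t_jI)\big)^s\le(C^2n)^s(\eta n)^s\le G\eta.
\]
On a stratum $j\le D$ we have $2^{-j/s}K_{TI}\preceq n\bar K$, and hence $2^{-j}H_1(TI)^s\le n^{2s}$. Given $j$ and $T$, apply Theorem~\ref{thm:power} to $g(\omega)=C^{-s}\E_0[g_Z(M)\mid T,\omega]$. The resulting errors add up to at most $G\eta$ over the $D$ strata. Thus
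\begin{equation}\label{eq:bias}
\big|\E[V_kg_Z(M_k)]-N(Z)^s\big|\le2G\eta,\qquad 0\le C^sV_k\le G\eta^{-b}.
\end{equation}
Choose $\eta$ so that $2G\eta\le\eps\Gamma^{-s}/8$. Since $G$ and $\Gamma$ grow only polylogarithmically in $1/\eta$, this is possible with $1/\eta$ polynomial in $n$, $1/\eps$ and $\log B$.

\paragraph{Concentration.}
The matrices $\bar K^{1/2}Z\bar K^{1/2}$ lie in the unit ball of the operator norm, and
\[
|g_Z(M)-g_{Z'}(M)|\le sC^s\,\|\bar K^{1/2}(Z-Z')\bar K^{1/2}\|.
\]
Take a net of these matrices with mesh $\beta=\eps\Gamma^{-s}\eta^b/(32sG)$ and size at most $(3/\beta)^{n^2}$. By \eqref{eq:bias}, moving to the nearest net point changes $V_kg_Z(M_k)$ by at most $\eps\Gamma^{-s}/32$. Apply Hoeffding's inequality at each net point, with deviation $\eps\Gamma^{-s}/16$. For a polynomial $m$, with probability at least $1-\delta/2$,
\[
\Big|\frac1m\sum_k\frac{V_k}{h(M_k)}\ip{Z,K_{M_k}}^s-N(Z)^s\Big|\le\frac\eps4N(Z)^s\qquad\text{for all }Z\succeq0.
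\]

It remains to replace $h(M_k)$ by $\hat h_k$. In units of $(CH_1(M_k))^s$, the target $h(M_k)$ is at least $C^{-2s}$ by \eqref{eq:compare}. In the same units each sample lies in $[0,\eta^{-b}]$, and its bias is at most $\eta\le\eps C^{-2s}/16$ by Theorem~\ref{thm:power} with $g=1$. So for a polynomial $m$, all the ratios $\hat h_k/h(M_k)$ lie in $[1-\eps/4,1+\eps/4]$ with probability at least $1-\delta/2$. When both events occur, $\tilde\mu$ is an $\eps$-sparsifier. The running time follows from Theorem~\ref{thm:power}.\hfill$\square$

\subsection{Diagonal and structured metrics}\label{sec:structured}

\begin{corollary}
Let $M=\sum_{i=1}^kA_i^\top M^{(i)}A_i$, where the $A_i$ are given matrices and the $M^{(i)}$ are independent, each with a prior as in Theorem~\ref{thm:main}. Then an $\eps$-sparsifier for the law of $M$ can be found with probability at least $1-\delta$. The expected time is polynomial in the parameters of that theorem, in $k$, and in the sizes of the $A_i$.
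\end{corollary}

This includes one independent bandwidth per coordinate, Wishart priors with any scale matrix, and low-rank-plus-diagonal metrics.

\begin{proof}
We use Lewis weight sampling \citep{coh} in the following form. Given finitely many weighted vectors $v\in\R^{n^2}$, one can find in polynomial time, with probability at least $1-\delta$, a reweighted subset that preserves the weighted sum of $|\ip{z,v}|^s$ within $1\pm\eps$ for all $z$. Its size is polynomial in $n$, $1/\eps$ and $\log(1/\delta)$.

The matrix $K_M$ is the entrywise product of the kernel matrices of the $M^{(i)}$ on the points $A_ix_t$. We have $\ip{Z,K\odot K'}=\ip{Z\odot K',K}$ and $Z\odot K'\succeq0$. Hence replacing the law of one factor, or of a partial product, by an $\eps'$-sparsifier changes $N(Z)^s$ by a factor $1\pm\eps'$.

Sparsify each factor by Theorem~\ref{thm:main}, merging coincident points. Then multiply the factors one at a time, and thin out each partial product by Lewis weight sampling, as in \citet{bha}. There are at most $2k$ replacements, so accuracy $\eps/(4k)$ and failure probability $\delta/(2k)$ suffice for each.
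\end{proof}

\section{The sparse case}\label{sec:sparse}

The restriction to $p>1$ is necessary.

\begin{theorem}
Let $p=1$, and suppose that in each dimension the support of $\mu$ contains all rank-one orthogonal projections. Then it is NP-hard to approximate $J^*$ within any constant factor, even for the squared loss.
\end{theorem}

Wishart priors and the uniform prior on $\{0\preceq M\preceq I\}$ satisfy the assumption.

\begin{proof}
Fix $\eta\in(0,\frac18]$. Consider a system of equations $z_iz_jz_k=y$, each in three distinct variables, over $z\in\{\pm1\}^r$. By \citet{has}, it is NP-hard to distinguish the case in which some assignment satisfies a fraction at least $1-\eta$ of them from the case in which none satisfies more than $\frac12+\eta$. For each equation create the eight inputs $4r(\pm e_i\pm e_j\pm e_k)$ with label $y$. Let $n$ count the inputs with multiplicity, and let $L(u)=\frac1{\eta n}\sum_t(u_t-y_t)^2$.

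In the first case, write the assignment as $z_i=(-1)^{v_i}$ with $v\in\{1,2\}^r$, and take $M=vv^\top/\|v\|^2$. The integer $v^\top x_t/(4r)$ lies in $[-6,6]$, and its parity determines $z_iz_jz_k$. So the inputs project onto $13$ grid points with spacing $4r/\|v\|\ge2$. By diagonal dominance, the Gaussian kernel matrix of these points has eigenvalues at least $\frac12$. Hence a function of squared norm at most $26$ predicts $z_iz_jz_k$ at every input, and $J(K_M)\le4+13$. The matrix $K_M$ is a limit of matrices $K_\theta$ with $\theta\in\Delta_1$, and $J$ is upper semicontinuous. Therefore $J^*\le17$.

In the second case, the average of $yz_iz_jz_k$ over the equations is at most $2\eta$ on $\{\pm1\}^r$. This average is odd and multilinear, so its absolute value is at most $2\eta$ on $[-1,1]^r$. At $z_i=\cos(4r\omega_i)$ it equals $\frac1n\sum_ty_te^{\ii\omega^\top x_t}$. Thus the label vector satisfies $y^\top K_\theta y\le4\eta^2n^2$ for all $\theta\in\Delta_1$, and $u=K_\theta\alpha$ satisfies
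\[
\tfrac1ny^\top u\le2\eta\,(\alpha^\top K_\theta\alpha)^{1/2}.
\]
If $\frac1ny^\top u\le\frac12$, then $L(u)\ge1/(4\eta)$. Otherwise $\frac12\alpha^\top K_\theta\alpha\ge1/(32\eta^2)\ge1/(4\eta)$. So $J^*\ge1/(4\eta)$, and $\eta$ is arbitrarily small.
\end{proof}

\section{Conclusion}

Non-sparse combinations of Gaussian kernels with a full metric can be learnt to any relative accuracy in polynomial time, with no assumption on the data, while sparse combinations are NP-hard to approximate. The algorithm rests on Theorem~\ref{thm:compare}, which replaces a search over metrics by a search over frequencies.

The result has limits. The degree of the polynomial is large and depends on the numerator and denominator of $p$, so we make no claim of practical speed. We work with exact real arithmetic and exact access to the prior. The advantage over sampling from the prior arises when the regularization is weak and the kernel matrices are ill-conditioned. Finally, we have not been able to treat log-concave priors that have neither rotation invariance nor the structure of Section~\ref{sec:structured}, and we leave this case open.

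\appendix

\section{Proofs}\label{app:proofs}

We start with three lemmas. The first uses the standard inequality between trace and rank. For imaginary exponents it follows from the variant of Schur's product theorem due to \citet{vyb}.

\begin{lemma}\label{lem:center}
Let $F(v)=\sum_{t=1}^Qc_te^{z_t^\top v}$, with complex numbers $c_t$ and complex vectors $z_t$. If $v$ is a centered real Gaussian vector, then $|F(0)|^2\le Q\,\E|F(v)|^2$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_m$ be independent copies of $v/\sqrt2$. The matrix $A=(F(v_i-v_j))_{i,j}$ has rank at most $Q$, so $|\tr A|^2\le Q\|A\|_F^2$. Taking expectations gives
\[
m^2|F(0)|^2\le Q\big(m|F(0)|^2+m^2\E|F(v)|^2\big).
\]
Divide by $m^2$ and let $m\to\infty$.
\end{proof}

In the next two lemmas $\ell$ is as in \eqref{eq:ell}, and $\bar\omega=(\omega_1+\dots+\omega_j)/j$.

\begin{lemma}\label{lem:up}
If $\omega_1,\dots,\omega_j$ are i.i.d.\ centered Gaussian vectors, then
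\[
\ell(\bar\omega)^j\le n^j\,\E\Big[\prod_{i=1}^j\ell(\omega_i)\,\Big|\,\bar\omega\Big].
\]
\end{lemma}

\begin{proof}
The vector $v=(\omega_i-\bar\omega)_{i\le j}$ is centered Gaussian and independent of $\bar\omega$. Write $\ell=\sum_k|f_k|^2$, where $f_k$ is the $k$th coordinate of $Z^{1/2}\phi$. For fixed $\bar\omega$, each product $\prod_if_{k_i}(\bar\omega+v_i)$ is an exponential sum in $v$ with at most $n^j$ terms. Apply Lemma~\ref{lem:center} and sum over $k_1,\dots,k_j$.
\end{proof}

\begin{lemma}\label{lem:down}
For every finite measure $\gamma$ on $\R^r$, real $u\ge1$ and integer $j\ge1$,
\[
\Big(\int\ell^u\,d\gamma\Big)^{1/u}\le n^{2j}\Big(\int\ell(\bar\omega)^{ju}\,d\gamma(\omega_1)\cdots d\gamma(\omega_j)\Big)^{1/(ju)}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the real span of the functions $\cos(\omega^\top d_e/j)$ and $\sin(\omega^\top d_e/j)$. Then $\dim E\le n^2$, and $F(\omega_1,\dots,\omega_j)=\ell(\bar\omega)$ belongs to $E^{\otimes j}$. Let $E_0\subseteq E$ consist of the functions that vanish $\gamma$-almost everywhere.

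Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to a complement of $E_0$ in $E$, with the norm of $L_{ju}(\gamma)$, and call the basis $(\psi_k)$. By the Hahn--Banach theorem, the coordinate functionals are represented by functions $\psi_k^*$ of norm one in the dual space of $L_{ju}(\gamma)$. Expand
\[
F=\sum_{k_1,\dots,k_j}c_{k_1\dots k_j}\,\psi_{k_1}\otimes\dots\otimes\psi_{k_j}+F_0,
\]
where each term of $F_0$ has a factor in $E_0$. Then $F_0$ vanishes $\gamma^{\otimes j}$-almost everywhere, and $F_0(\omega,\dots,\omega)=0$ for $\gamma$-almost all $\omega$.

Each coefficient is the integral of $F$ against $\psi^*_{k_1}\otimes\dots\otimes\psi^*_{k_j}$. By H\"older's inequality its absolute value is at most $\|F\|$, the norm of $F$ in $L_{ju}(\gamma^{\otimes j})$. Hence, for $\gamma$-almost all $\omega$,
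\[
\ell(\omega)=F(\omega,\dots,\omega)\le\|F\|\Big(\sum_k|\psi_k(\omega)|\Big)^j.
\]
The $L_u(\gamma)$ norm of the right side is $\|F\|\,\big\|\sum_k|\psi_k|\big\|_{L_{ju}(\gamma)}^j\le n^{2j}\|F\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\omega_1,\dots,\omega_j$ be i.i.d.\ with law $\cN(0,M/u)$, so that $\bar\omega\sim\cN(0,M/(ju))$. Lemma~\ref{lem:down} gives $H_u\le n^{2j}H_{ju}$. Next, raise the inequality of Lemma~\ref{lem:up} to the power $u$, apply Jensen's inequality and take expectations. This gives $H_{ju}^{ju}\le n^{ju}H_u^{ju}$.

Since $a=bs$ and $b<a$, it follows that
\[
H_s\le n^{2b}H_a\le n^{2b+1}H_1\le CH_1,\qquad H_1\le n^{2a}H_a\le n^{2a+1}H_s=CH_s.\qedhere
\]
\end{proof}

We also use a recurrence familiar from Tur\'an's power sum method. For $h\in\R^r$, the sequence $k\mapsto Z^{1/2}\phi(kh)$ obeys the linear recurrence with characteristic polynomial $\prod_t(y-e^{\ii h^\top x_t})$. The $k$th coefficient of this polynomial has modulus at most $\binom nk$, so
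\begin{equation}\label{eq:turan}
\sqrt{\ell(nh)}\le\sum_{k=0}^{n-1}\binom nk\sqrt{\ell(kh)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Take $Z=\alpha\alpha^\top$. For (i), Lemma~\ref{lem:center} gives $\ell(\omega)\le n\,\E\,\ell(\omega+v)$ with $v\sim\cN(0,M'-M)$. Average this over $\omega\sim\cN(0,M)$.

For (ii), take $L_2$ norms in \eqref{eq:turan} with $h\sim\cN(0,M/(n-1)^2)$, and apply (i) to each term on the right. This gives
\[
K_{c_0M}\preceq n4^nK_M\preceq e^{2n}K_M,\qquad\text{where}\quad c_0=\Big(\frac n{n-1}\Big)^2\ge e^{2/n}.
\]
Iterate $\lceil\frac n2\ln c\rceil$ times and use (i) once more. The result is $K_{cM}\preceq ne^{2n}c^{n^2}K_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $H_1=H_1(M)$ and $\gamma=\cN(0,M/s)$, and let $\rho$ be the law of the output $\omega$.

\emph{The density.} Let $\E'$ denote expectation when the $\omega_i$ are instead i.i.d.\ with law $\cN(0,M)$. Then $\omega=\bar\omega+\zeta$ has law $\gamma$, and for every measurable set $S$,
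\[
\rho(S)=H_1^{-a}\,\E'\Big[\mathbb I_S(\omega)\prod_i\ell(\omega_i)\Big].
\]
Under $\E'$ the vectors $\omega_i-\omega/b$ are jointly Gaussian and independent of $\omega$, with cross-covariances $(\delta_{ii'}-\frac1{ab})M$. Expanding the product and conditioning on $\omega$ shows that $d\rho/d\gamma$ is the function $R$ of \eqref{eq:R}.

\emph{The bias.} Apply Lemma~\ref{lem:down} to the restriction of $\gamma$ to $S$, with $u=s$ and $j=b$. Let $\xi_1,\dots,\xi_b$ be i.i.d.\ with law $\gamma$. Dropping the restrictions on $\xi_2,\dots,\xi_b$, we get
\[
\Big(\int_S\ell^s\,d\gamma\Big)^{1/s}\le n^{2b}\big(\E[\ell(\bar\xi)^a\,\mathbb I_S(\xi_1)]\big)^{1/a}.
\]
The vectors $\bar\xi$ and $\xi_1-\bar\xi$ are independent, with covariances $M/a$ and $(b-1)M/a$. So $(\bar\xi,\xi_1)$ has the law that $(\bar\omega,\omega)$ has under $\E'$. By Lemma~\ref{lem:up} and the independence of $\zeta$, the last expectation is at most $n^aH_1^a\rho(S)$. Therefore
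\begin{equation}\label{eq:dominate}
\int_S\ell^s\,d\gamma\le(CH_1)^s\rho(S)^{1/b}\qquad\text{for every measurable }S.
\end{equation}
Let $S$ be the set on which $R=0$ or $\ell^s/R>\eta^{-b}(CH_1)^s$. By \eqref{eq:compare}, the mean of $\ell^s/R$ under $\rho$ is at most $(CH_1)^s$. Markov's inequality then gives $\rho(S)\le\eta^b$. The difference in the theorem equals $\int_S\ell^sg\,d\gamma$, which is at most $\eta(CH_1)^s$ by \eqref{eq:dominate}.

\emph{The running time.} The sum \eqref{eq:R} has $n^{2a}$ terms, so only step~\ref{step:exact} needs an argument. Write $\omega_1=M^{1/2}\xi$, and draw the coordinates of $\xi$ one at a time, much as \citet{afk} draw the factors of a product kernel. Given the earlier coordinates, the next one has density proportional to $f(y)e^{-y^2/2}$, where $f$ is the Gaussian average of $\ell(M^{1/2}\xi)$ over the later coordinates. The function $f$ has the form \eqref{eq:ell} in one variable, with explicit coefficients. Its standard Gaussian mean is also explicit, and we normalize it to be $1$.

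Write $f=\sum_k|f_k|^2$, and apply Lemma~\ref{lem:center} to $v\mapsto f_k(y+v)e^{-yv/2}$ with $v\sim\cN(0,1)$. Summing over $k$ gives
\[
f(y)\le n\,\E[f(y+v)e^{-yv}]=ne^{y^2/2}.
\]
Let $y_0$ maximize $f(y)e^{-y^2/4}$. By \eqref{eq:turan} with $h=y_0/n$,
\[
f(y_0)\le4^n\max_{k<n}f(ky_0/n)\le4^nf(y_0)e^{-y_0^2/(4n)},
\]
and so $y_0^2\le6n^2$. The choice of $y_0$ and the bound $f(y_0)\le ne^{y_0^2/2}$ give $f(y)\le ne^{(y_0^2+y^2)/4}$. Combining the two bounds on $f(y)$,
\[
f(y)e^{-y^2/2}\le n\min\{1,e^{(6n^2-y^2)/4}\}\le ne^{1/2}e^{-y^2/(12n^2)}.
\]
Rejection sampling from $\cN(0,6n^2)$ therefore needs $O(n^2)$ trials per coordinate in expectation.
\end{proof}

\section{Calculating the kernel weights}\label{app:weights}

We prove Proposition~\ref{prop:weights}. The finite problem has a saddle point $(\tilde\theta,\tilde\alpha)$. Indeed, its set of weights is compact, and $L^*$ grows superlinearly because $L$ is finite. If $\tilde\alpha=0$, then $0\in\partial L^*(0)$, so $0$ minimizes $L$ and $J(K)=L(0)$ for every $K$.

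Otherwise put $A=\tilde\alpha\tilde\alpha^\top/\tilde N(\tilde\alpha\tilde\alpha^\top)$. The equality case of H\"older's inequality gives $\tilde\theta(M)=\ip{A,K_M}^{s-1}$. So $\tilde J^*=J(\tilde K)$, where $\tilde K=\int\ip{A,K_M}^{s-1}K_M\,d\tilde\mu$. We compare $\tilde K$ with
\[
K'=\int\ip{W,K_M}^{s-1}K_M\,d\mu=(1+3\eps)^{s-1}K_\theta.
\]
Since $\tilde N(A)=1$, the triangle inequality and \eqref{eq:round} give
\[
N(W)\le(1-\eps_0)^{-1/s}+\sigma n\Gamma\le1+3\eps\le3.
\]
As $(s-1)\nu=s$, this shows that $\theta\in\Delta_\nu$.

Let $Z=\beta\beta^\top$ with $\beta^\top\bar K\beta=1$. Then $Z\preceq\bar K^{-1}$, so $A+\sigma Z\preceq W$. Using the convexity of $y\mapsto y^s$ in the first and last steps,
\begin{align*}
s\sigma\,\beta^\top\tilde K\beta&\le\tilde N(A+\sigma Z)^s-\tilde N(A)^s\\
&\le N(A+\sigma Z)^s-N(A)^s+2\eps_03^s\\
&\le s\sigma\,\beta^\top K'\beta+2\eps_03^s.
\end{align*}
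Since $W\succeq\sigma Z$, we also have $\sigma\,\beta^\top K'\beta\ge\sigma^sN(Z)^s\ge(\sigma/\Gamma)^s$. By the choice of $\eps_0$, it follows that $\tilde K\preceq(1+\eps)K'\preceq(1+3\eps)^sK_\theta$. Finally, \eqref{eq:scale} gives
\[
J(K_\theta)\le(1+3\eps)^s\tilde J^*\le\frac{(1+3\eps)^s}{1-\eps_0}J^*\le(1+3\eps)^{s+1}J^*.
\]

\end{document}
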